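# Sparse Causal Models with Latent Confounders can have Dense PC Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

When latent variables are present, the PC adjacency search can keep edges between separable variables, even if an oracle answers every test. We determine how many. For maximal ancestral graphs on $N$ nodes with a fixed degree bound $k\ge3$, the largest possible fraction of pairs left as false edges tends to $\left(\frac{k-2}{k-1}\right)^2$. The same value holds for D-sep links and for the output of RFCI. For $k\ge4$ the maximum falls short of this density by $\Theta(N^{3/2})$ edges. Unless it is cut off, the search takes $2^{(k-2)N/(k-1)+o(N)}$ tests in the worst case. For $k\ge4$ larger conditioning sets help little: the adjacency of a fraction $1-2/k-O(k^{-2})$ of all pairs can be impossible to decide without conditioning on linearly many variables. On the positive side, every false edge is bi-directed in the augmented skeleton of FCI+.

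## 1 Introduction

The FCI algorithm (Spirtes et al., 2000) and its faster relatives RFCI (Colombo et al., 2012) and FCI+ (Claassen et al., 2013) share their first stage. It is the PC adjacency search, which tries to separate each pair of variables by conditioning on their neighbours. With latent confounders this is not always possible. Pairs that can be separated, but only with the help of more distant nodes, are called *D-sep links*. FCI and FCI+ remove the leftover edges in a second search, which RFCI omits.

Experience suggests that few such edges are left, and the familiar examples contain one or two. Claassen et al. (2013) point to this rarity when they explain why FCI+ is much faster in practice than its worst-case bound. The high-dimensional consistency theorem for RFCI assumes that the PC skeleton itself is sparse. This raises a basic question: *if the true model has degree at most $k$, how dense can its PC skeleton be?*

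Earlier work describes individual false edges. Colombo et al. (2012) give conditions under which RFCI and FCI differ, and Claassen et al. (2014) describe the paths around a D-sep link. Spirtes (2001), Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what small conditioning sets reveal. Akbari et al. (2021) and, for DAGs, Franquesa Monés et al. (2026) bound the number of tests in terms of other graph parameters. We know of no nontrivial upper bound on the number of false edges, and of no bounded-degree family in which it was shown to be superlinear.

We show that for fixed $k\ge3$ the extremal density of false edges under an oracle is exactly

$$\delta_k=\left(\frac{k-2}{k-1}\right)^2 .$$

So a quarter of all pairs can be false edges at degree three, and more than half at degree five. We also find the order of the second term for $k\ge4$, and the exact exponential rate of the uncapped adjacency search. The upper bounds allow selection bias. The constructions need only latent confounders with two children each. Proofs are in the Appendix.

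**Graphical causal models**

We use the terminology of Richardson and Spirtes (2002). An *ancestral graph* has directed, bi-directed and undirected edges. An arrowhead at $A$ on an edge to $B$ implies that $A$ is not an ancestor of $B$, and nodes with an undirected edge have no arrowheads. Nodes joined by $\leftrightarrow$ are *spouses*. A node counts as its own ancestor and descendant. We write $A\prec B$ if $A$ is a proper ancestor of $B$, and call $A,B$ *incomparable* if neither $A\preceq B$ nor $B\preceq A$.

The set $Ant(\mathbf X)$ contains $\mathbf X$ and all nodes that reach $\mathbf X$ along undirected and forward directed edges. A member of $Ant(\mathbf X)$ that has an arrowhead lies in $An(\mathbf X)$, the set of ancestors of $\mathbf X$. We write $X\perp\!\!\!\perp Y\mid\mathbf Z$ for $m$-separation, and the oracle answers such queries. An ancestral graph is *maximal* (a MAG) if every nonadjacent pair can be separated.

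A *collider path* is a path whose interior nodes are all colliders. It is *inducing* if each of them is an ancestor of an endpoint. We need three facts (Richardson and Spirtes, 2002, Lemma 3.13 and Theorems 3.18 and 4.2).

- **(F1)** A path that $m$-connects $X$ and $Y$ given $\mathbf Z$ lies in $\mathbf A=Ant(\{X,Y\}\cup\mathbf Z)$.
- **(F2)** Form an undirected graph on $\mathbf A$ by joining the ends of every collider path inside $\mathbf A$. Then $X\perp\!\!\!\perp Y\mid\mathbf Z$ iff $\mathbf Z$ separates $X$ from $Y$ in this graph.
- **(F3)** An ancestral graph is maximal iff no inducing path joins two nonadjacent nodes.

By (F2), $X$ and $Y$ are dependent given $\mathbf Z$ whenever some *walk* between them has all its noncolliders outside $\mathbf Z$ and all its colliders in $An(\{X,Y\}\cup\mathbf Z)$. We call such a walk *open*.

The MAGs we construct have no undirected edges. Replacing each bi-directed edge by a latent common parent gives an underlying causal DAG with the same degree bound.

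**The adjacency search**

The search starts with the complete graph $\mathcal G$. At *level* $n=0,1,\dots$ it takes each ordered pair $(X,Y)$ still adjacent in $\mathcal G$, and tests it given the subsets of size $n$ of $Adj_{\mathcal G}(X)\setminus\{Y\}$. On finding an independence it deletes the edge and records the separating set. It ends when no node has more than $n$ neighbours. Our results hold for every processing order.

An edge of $\mathcal G$ is *false* if it is absent from the true MAG $\mathcal M$. True edges are never deleted. A nonadjacent pair is a *D-sep link* if no subset of $Adj_{\mathcal M}(X)\cup Adj_{\mathcal M}(Y)$ separates it. About RFCI we use only that it starts from this search, and that it deletes further edges only by conditioning on subsets of recorded separating sets.

## 2 Why the adjacency search leaves false edges

Every false edge rests on the same configuration.

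**Definition 1.** Nodes $X$ and $Y$ are **crossed** if there are $U,V$ with $X\leftrightarrow U\prec Y$ and $Y\leftrightarrow V\prec X$.

Crossed nodes are incomparable, since $X\preceq Y$ would give $V\prec Y$. Both have a parent. The next lemma is essentially known; for D-sep links see Claassen et al. (2014). Let $Pa^*(X)$ consist of the parents and undirected neighbours of $X$.

**Lemma 1.** Let $X$ and $Y$ be nonadjacent in an ancestral graph.

1. If $Y$ is not a descendant of $X$ or of a spouse of $X$, then $X\perp\!\!\!\perp Y\mid Pa^*(X)$.
2. If they are not crossed, then $Pa^*(X)$ or $Pa^*(Y)$ separates them.
3. If an inducing path joins them, then they are crossed, and the path consists of at least three edges, all bi-directed.

So all D-sep links are crossed, and at degree at most $k$ so are all false edges that survive level $k$. There is a partial converse.

**Lemma 2.** Let $X,Y$ be nonadjacent and crossed in a MAG. Suppose that each has exactly one parent and one spouse, and that the two spouses have a common proper ancestor. Then $(X,Y)$ is a D-sep link, every set that separates it has at least three nodes, and the adjacency search never deletes it.

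**Example 1.** Take two causal chains with a common origin,

$$R\to A_1\to\dots\to A_b,\qquad R\to B_1\to\dots\to B_b,$$

and confound them in opposite order: $A_i\leftrightarrow B_{b+1-i}$. This ancestral graph has degree at most three, and it is maximal by Lemma 1(3). For $b=2$ it is the classical five-node example of a D-sep link.

The crossed pairs are the $\binom b2$ pairs $(A_i,B_j)$ with $i+j>b+1$, and Lemma 2 applies to all of them. With 101 variables there are 150 true edges and 1225 false ones. Since $A_{50}$ keeps 49 false neighbours, the search performs at least $2^{49}$ tests.

## 3 Counting D-sep links

Throughout this section $\mathcal M$ has $N$ nodes and degree at most $k\ge3$, and $c=k-2$. Constants in asymptotic notation may depend on $k$.

### 3.1 An upper bound

A node with a parent and a child has room for at most $c$ spouses. A parentless node with a child may have one more. We first even out this difference.

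**Definition 2.** A **slot** is an ordered pair $(U,X)$ such that $U\leftrightarrow X$ and $U$ has a child.

**Lemma 3.** Each slot $(U,X)$ can be assigned a node $h(U,X)$, its *host*, so that:

1. $U\preceq h(U,X)$, with equality if $U$ has a parent;
2. a node with a child hosts at most $c$ slots;
3. there are at most $N$ combinations of a slot $(U,X)$ and a node $Y$ with $U\prec Y$ but $h(U,X)\not\prec Y$.

**Definition 3.** $X$ is a **client** of $H$ if $H$ hosts a slot $(U,X)$. An ordered pair $(X,Y)$ is **good** if each of its nodes is a client of a proper ancestor of the other.

Let $g$ be the number of good ordered pairs. Good pairs are crossed, and by Lemma 3(3) there are at most $g/2+N$ unordered crossed pairs.

Fix a topological order. For a good pair, let $H(X,Y)$ be the *first* proper ancestor of $Y$ that has $X$ as a client. With $H=H(X,Y)$ and $H'=H(Y,X)$, the pair spans a rectangle

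$$(X,Y),\quad (H,Y),\quad (X,H'),\quad (H,H').$$

The two middle pairs are comparable, so they cannot be crossed, and each belongs to at most $c$ rectangles. The last pair is the far corner of at most $c^2$ rectangles. If far corners were never good, each good pair would therefore use up $1+2/c+1/c^2$ pairs. They can be good, but the choice of first hosts then leaves enough room at $(H,Y)$ to compensate.

**Lemma 4.** $(c+1)^2g\le c^2N(N-1)$.

Example 1 meets this bound up to $O(N)$. At higher degrees that is impossible.

**Lemma 5.** If $k\ge4$, then $(c+1)^2g\le c^2N^2-\Omega(N^{3/2})$.

*In words*: each branching among the ancestors of a node takes an edge that could have gone to a spouse, while long stretches without branching waste pairs. The two losses balance at about $\sqrt N$ branchings.

### 3.2 A matching construction

A **router** of size $q$ has inputs $I_1,\dots,I_q$, outputs $O_1,\dots,O_q$, and two chains that run in opposite directions:

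$$F'_1\to F_1\to F'_2\to\dots\to F'_q\to F_q,\qquad K'_q\to K_q\to K'_{q-1}\to\dots\to K'_1\to K_1 .$$

Its other edges are $F_i\leftarrow I_i\to K_i$ and $F'_i\to O_i\leftarrow K'_i$. It has $6q$ nodes. Inputs and outputs have degree two, the other nodes have degree at most three, and

$$I_i\prec O_j\iff i\ne j .$$

To obtain the graph $\mathcal M_{q,m}$, add a chain $R_1\to\dots\to R_q$, and for each *group* $i\le q$ add the chains

$$R_i\to U_{i,1}\to\dots\to U_{i,m}\to I_i,\qquad O_i\to X_{i,1}\to\dots\to X_{i,cm}.$$

Finally add $X_{i,a}\leftrightarrow U_{i,\lceil a/c\rceil}$ for all $i$ and $a$.

**Lemma 6.** $\mathcal M_{q,m}$ is a MAG with $q((c+1)m+7)$ nodes, degree at most $k$, and at most two parents per node. Its crossed pairs are the $\binom q2(cm)^2$ pairs of $X$-nodes from different groups, and Lemma 2 applies to all of them.

Taking $q$ near $\sqrt N$ gives our main result.

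**Theorem 1.** Fix $k\ge3$. Let $f(N)$ be the maximum, over MAGs with $N$ nodes and degree at most $k$, of any one of the following:

- the number of D-sep links;
- the number of false edges left by the oracle adjacency search, run to its end or stopped after any level $n\ge k$;
- the number of false edges in the output of oracle RFCI.

Then $f(N)\le\delta_k\binom N2+N$ for all $N$, and

$$f(N)=\begin{cases}N^2/8+O(N), & k=3,\\[2pt] \delta_kN^2/2-\Theta(N^{3/2}), & k\ge4.\end{cases}$$

## 4 Complexity of the adjacency search

For a DAG of degree $k$ the search ends by itself after $O(N^{k+2})$ tests, because by then its neighbourhoods are the true ones. For a MAG the false edges keep it running.

**Theorem 2.** Fix $k\ge3$. The worst-case number of tests made by the oracle adjacency search, run to its end on a MAG with $N$ nodes and degree at most $k$, is

$$2^{\frac{k-2}{k-1}N\pm O(\sqrt N)} .$$

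The exponential cost of FCI on sparse models is usually attributed to its second, Possible-D-SEP search. Theorem 2 shows that the first search is already exponential at degree three, and so RFCI is too. This is consistent with the polynomial bound of Claassen et al. (2013), because FCI+ receives $k$ and stops the search at that level. The theorem shows that their bound depends on this cut-off.

## 5 What further tests can repair

### 5.1 Larger conditioning sets

One might blame Theorem 1 on the rule that only neighbours are conditioned on. From degree four on, most of the effect remains for large $k$ under any rule that avoids very large sets. Put

$$\rho_k=\left(\frac{(k-2)(k-3)}{(k-2)^2+1}\right)^2 .$$

**Theorem 3.** For every $k\ge4$ and $\varepsilon>0$ there is a $\gamma>0$ such that, for all large $N$, some MAG $\mathcal M$ on $N$ nodes has at least $(\rho_k-\varepsilon)\binom N2$ nonadjacent pairs $\{X,Y\}$ with the following property. Adding $X\leftrightarrow Y$ to $\mathcal M$ gives a MAG of degree at most $k$ that agrees with $\mathcal M$ on every test with fewer than $\gamma N$ conditioning variables.

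A method that uses only such tests and never deletes a true edge must keep all these pairs, even if it knows $k$ and has unlimited time. Both $\rho_k$ and $\delta_k$ equal $1-2/k-O(k^{-2})$ as $k$ grows. For example, $\rho_{10}\approx0.74$ and $\delta_{10}\approx0.79$.

The restriction to $k\ge4$ is necessary.

**Lemma 7.** Let $\ell\ge5$. In a MAG of degree at most three, at most $8N^2/(\ell-4)^2$ nonadjacent pairs lack a separating set of size at most $\ell$.

### 5.2 The augmented skeleton

Small tests cannot always remove the false edges, but they can confine them. The *augmented skeleton* $\mathcal G^+$ of Claassen et al. (2013) is built as follows. Whenever a recorded independence $A\perp\!\!\!\perp B\mid\mathbf Z$ is destroyed by also conditioning on one node $W$, an arrowhead is placed at $W$ on its edges to $\{A,B\}\cup\mathbf Z$. These arrowheads correctly indicate non-ancestors.

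Their Lemma 4 shows, among other things, that a D-sep link is bi-directed in $\mathcal G^+$ once no other link remains among its ancestors. An induction on their argument removes that condition.

**Theorem 4.** If the oracle adjacency search is run at least through level $k$ on a MAG of degree at most $k$, then every false edge is bi-directed in $\mathcal G^+$.

Hence every edge of $\mathcal G^+$ that is not bi-directed is true. However dense $\mathcal G^+$ is, it leaves each node with at most $k$ candidate parents.

## 6 Discussion

With latent confounders, sparsity of the causal model and sparsity of the PC skeleton are very different assumptions. The first forces only about a fraction $2/k$ of all pairs out of the skeleton. Guarantees that depend on the degree of the skeleton therefore do not follow from a degree bound on the MAG or on the underlying DAG.

These are worst-case statements about an oracle, and they are compatible with the rarity of D-sep links in simulations. Still, Example 1 shows that two confounded chains are enough to produce the effect.

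Two constants remain open. One is the coefficient of $N^{3/2}$ in Theorem 1. The other is the best possible fraction in Theorem 3, which we have only located between $\rho_k$ and $\delta_k$.

## Appendix A. Proofs

**Lemma 1.** *(false edges are crossed)*

*Proof.* (1) Suppose a path $m$-connects $X$ and $Y$ given $Pa^*(X)$, and let $W\neq Y$ be its second node. If $W\in Pa^*(X)$, it is a noncollider and blocks the path. So $W$ is a child or spouse of $X$. From $W$ the path follows directed edges until it reaches $Y$ or a collider, possibly $W$ itself. The hypothesis excludes the first case. In the second, $W$ is an ancestor of a node in $Pa^*(X)$. That node has an arrowhead, so it is a parent of $X$. Then $W\prec X$, contradicting the arrowhead at $W$.

(2) Suppose neither set separates. By (1), each of $X,Y$ descends from the other or from a spouse of the other. If $X\prec Y$, this makes $Y$ or one of its spouses a proper ancestor of $Y$, which is impossible. Likewise $Y\not\prec X$. So each descends from a spouse of the other, and properly so because they are nonadjacent.

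(3) Let $Q_1,\dots,Q_j$ be the interior nodes, starting from $X$. The arrowheads at $Q_1$ and $Q_j$ force $Q_1\prec Y$ and $Q_j\prec X$, and so $j\ge2$. An edge $X\to Q_1$ would give $Q_j\prec Y$. Hence $X\leftrightarrow Q_1$, and likewise $Q_j\leftrightarrow Y$. The other edges join colliders. □

**Lemma 2.** *(edges that survive)*

*Proof.* Write $X\leftrightarrow U\prec Y$ and $Y\leftrightarrow V\prec X$, and take a walk

$$X\leftrightarrow U\leftarrow\dots\leftarrow R\to\dots\to V\leftrightarrow Y .$$

Let $\mathbf W$ be its set of noncolliders. Its colliders $U,V$ lie in $An(\{X,Y\})$, so every separating set meets $\mathbf W$.

Each $W\in\mathbf W$ is a proper ancestor of $U$ or of $V$, and in the latter case also of $X$. Since $X\leftrightarrow U$, it descends from neither $U$ nor $X$. By symmetry it descends from neither $V$ nor $Y$. The only parent of $X$ does descend from $V$. So $W$ is not adjacent to $X$, and by Lemma 1(1) that parent alone separates them. The same holds for $Y$. In particular $(X,Y)$ is a D-sep link.

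A separating set must also meet the interiors of paths $X\leftrightarrow U\to\dots\to Y$ and $Y\leftrightarrow V\to\dots\to X$. These avoid $\mathbf W$, and they are disjoint because $U\not\prec X$. So the set has at least three nodes, and the edge survives levels 0 and 1. After level 1 no node of $\mathbf W$ is adjacent to $X$ or $Y$ in $\mathcal G$, so no later test deletes the edge. □

**Lemma 3.** *(hosts)*

*Proof.* Place each slot $(U,X)$ at $U$, and process the nodes in topological order. A node that has exactly one child and holds $k-1$ slots hands one of them to that child. If the node has a parent, it started with at most $k-2$ slots, and it hands over a slot that it has received. Other nodes keep their slots. The final position of a slot is its host. This gives (1).

A node with $p$ parents and $d\ge1$ children starts with at most $k-p-d$ slots and receives at most $p$. It thus holds at most $k-d$ before its turn, which gives (2).

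A slot leaves only nodes that have a single child. So every proper descendant $Y$ of $U$ either lies on the route of the slot $(U,X)$ or is a proper descendant of its host. Each exception in (3) therefore corresponds to a hand-over of that slot to $Y$. There are at most $N$ hand-overs. □

We will often use two consequences of Lemma 3(1). If $H$ has a parent and a child, then all its spouses are its clients. Also, no node is an ancestor of one of its clients.

**Lemma 4.** *(the leading term)*

*Proof.* Each good pair $(X,Y)$, with $H=H(X,Y)$ and $H'=H(Y,X)$, distributes a total charge of $(c+1)^2$ over ordered pairs:

- $c^2$ to itself;
- $c$ to $(H,Y)$ and $c$ to $(X,H')$;
- $1$ to $(H,H')$ if that pair is not good, and otherwise an *extra* unit to $(H,Y)$.

The nodes $H,H'$ are incomparable. Indeed, $H\preceq H'$ would make $H$ an ancestor of its client $X$, and symmetrically for $H'\preceq H$. So only pairs of distinct nodes are charged. It suffices to show that none receives more than $c^2$.

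A good pair receives only its own $c^2$. An incomparable pair $(H,H')$ that is not good receives at most one unit for each choice of a client of $H$ and a client of $H'$. If it is charged at all, both nodes have children, so there are at most $c^2$ choices. A pair $(X,H')$ with $H'\prec X$ receives at most $c$ for each client of $H'$.

A pair $(H,Y)$ with $H\prec Y$ is charged only by good pairs $(X,Y)$ in which $X$ is a client of $H$. Without extra units it receives at most $c^2$. Suppose that $(X,Y)$ sends an extra unit, so that $(H,H')$ is good for $H'=H(Y,X)$. Then $H$ has a parent and a spouse $T\prec H'$, and $T$ is a client of $H$.

The pair $(T,Y)$ is not good. Otherwise $Y$ would be a client of some node $H''$ with

$$H''\prec T\prec H'\prec X,$$

contradicting the choice of $H'$ as the first such ancestor of $X$. So $(H,Y)$ has at most $c-1$ senders, and it receives at most $(c-1)(c+1)<c^2$. □

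**Lemma 5.** *(the second term)*

*Proof.* Call an ordered pair *full* if it receives exactly $c^2$ in the charging above. At most $\Delta=c^2N^2-(c+1)^2g$ pairs are not full, and they include all pairs $(A,A)$. The equality cases of the previous proof give two facts.

- **(a)** If $H\prec Y$ and $(H,Y)$ is full, then $H$ has $c$ clients. For each client $X$, the pair $(X,Y)$ is good, $H(X,Y)=H$, and $(H,H(Y,X))$ is not good.
- **(b)** If $(H,H')$ is full, incomparable and not good, then both nodes have $c$ clients. For all clients $X$ of $H$ and $Y$ of $H'$, the pair $(X,Y)$ is good, with $H(X,Y)=H$ and $H(Y,X)=H'$.

Joining hosts to their clients gives an undirected graph of degree at most $2k$. Call $(A,B)$ *regular* if $(A',B')$ and $(B',A')$ are full whenever $A'$ is within distance two of $A$, and $B'$ within distance two of $B$, in this graph. The number $E$ of irregular ordered pairs satisfies $N\le E=O(\Delta)$. It suffices to prove $E=\Omega(N^{3/2})$. We may assume $g\ge N^2/3$, since otherwise $c\ge2$ gives $\Delta=\Omega(N^2)$.

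*Step 1: unbranched paths.* Let $H_1\prec H_2\prec H_3$ lie on a directed path from $H_1$ to $H_3$ on which every node before $H_3$ has a single child. We claim that $(H_1,H_2)$ and $(H_2,H_3)$ are not both regular.

Suppose they are. Take a client $X$ of $H_1$. By (a), $(X,H_2)$ is good, and for $V=H(H_2,X)$ the pair $(H_1,V)$ is not good. That pair is incomparable, and it is full by regularity. By (b) and $c\ge2$, the node $V$ has a client $Y\ne H_2$ with $H_1\prec Y$ and $H(Y,X)=V$.

As $Y$ is within distance two of $H_2$, both $(Y,H_3)$ and $(H_3,Y)$ are full. In particular $Y\ne H_3$. Since the path does not branch, either $Y\prec H_3$ or $H_3\prec Y$.

Let $(T,H_2)$ be a slot hosted at $V$. The spouse $T$ of $H_2$ is a client of $H_2$. By (a), $(T,H_3)$ is good and $H(T,H_3)=H_2$. Hence $T$ has a parent and hosts its own slots, so $T=V$. Thus $(V,H_3)$ is good and $H(V,H_3)=H_2$.

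If $Y\prec H_3$, the same reasoning with $Y$ in place of $H_2$ gives $H(V,H_3)=Y$, a contradiction. If $H_3\prec Y$, use the good pair $(V,H_3)$ to find a spouse $S\prec V$ of $H_3$. It is a client of $H_3$, so $(S,Y)$ is good by (a). Then $H(Y,S)\prec S\prec V\prec X$, which contradicts $H(Y,X)=V$.

*Step 2: few branchings.* At least $N/6$ nodes have at least $N/6$ good partners each. Among them choose $Y_0$ such that the number $e$ of irregular pairs $(H,Y_0)$ is at most $6E/N$. Let $\mathbf A=An(Y_0)$, and let $\mathbf A'$ consist of those $H\in\mathbf A$ for which $(H,Y_0)$ is regular. Then $Y_0\notin\mathbf A'$ and $|\mathbf A'|\ge|\mathbf A|-e$.

Join each node of $\mathbf A\setminus\{Y_0\}$ that has a single child in $\mathcal M$ to that child. This splits $\mathbf A$ into $\beta$ trees. Their roots are $Y_0$ and the nodes of $\mathbf A$ with several children.

Choosing a child in $\mathbf A$ for each node other than $Y_0$ accounts for $2(|\mathbf A|-1)$ edge ends in $\mathbf A$. The roots account for at least $\beta-1$ more. So at most $c|\mathbf A|+3-\beta$ ends of bi-directed edges lie in $\mathbf A$. Each good partner of $Y_0$ needs one of these for itself. There are at least $N/6$ partners, and by (a) at least $c|\mathbf A'|$. Therefore

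$$|\mathbf A|=\Omega(N),\qquad \beta\le ce+3=O(E/N).$$

*Step 3: counting within the trees.* Let $H,H'\in\mathbf A'$ form a regular pair in a tree with root $R$. We claim that they are comparable. Suppose not.

If $(H,H')$ is good, then $H$ has a spouse $T\prec H'\prec Y_0$, and $T$ is a client of $H$. If it is not good, then by (b) a client $X$ of $H$ descends from $H'$. It does not descend from $R$, since $H\preceq R$. So it lies on the tree path from $H'$ to $R$, and $X\prec Y_0$. In both cases a client of $H$ is an ancestor of $Y_0$. This contradicts (a) for $(H,Y_0)$, because good pairs are incomparable.

Three mutually regular nodes of $\mathbf A'$ in one tree would thus lie on a path as in Step 1. So within each tree the regular pairs of $\mathbf A'$ form a triangle-free graph. By Mantel's theorem, such a graph on $n$ nodes has at most $n^2/4$ edges, which leaves at least $n^2/2$ irregular ordered pairs. Summing over the trees and applying Cauchy–Schwarz gives

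$$E\ge|\mathbf A'|^2/(2\beta).$$

If $E\ge N^{3/2}$ we are done. Otherwise $e\le6\sqrt N$, so $|\mathbf A'|=\Omega(N)$ and $E=\Omega(N^3/E)$, as required. □

**Lemma 6.** *(the extremal graphs)*

*Proof.* The node count, degrees, numbers of parents and acyclicity are read off from the construction. We have $U_{i,a}\prec X_{j,b}$ iff $i\ne j$, and the descendants of an $X$-node are $X$-nodes of its own group. So the graph is ancestral. Its bi-directed edges form stars, so it is maximal by Lemma 1(3) and (F3).

Only $U$-nodes and $X$-nodes have spouses. Two $X$-nodes are crossed iff their groups differ. Two $U$-nodes are never crossed, as no $X$-node is an ancestor of a $U$-node. If a spouse of $U_{i,a}$ is an ancestor of $X_{j,b}$, then $j=i$ and $\lceil b/c\rceil\ge a$. The spouse of $X_{j,b}$ is then not a proper ancestor of $U_{i,a}$, so mixed pairs are not crossed either.

Each $X$-node has one parent and one spouse, and $R_1$ is a proper ancestor of all $U$-nodes. So Lemma 2 applies. □

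**Theorem 1.** *(the number of false edges)*

*Proof.* By Lemma 1(2), each of the three quantities is at most the number of crossed pairs, which is at most $g/2+N$. Lemmas 4 and 5 give the upper bounds.

For $k=3$ take Example 1 with $b=\lfloor(N-1)/2\rfloor$. It has $N^2/8-O(N)$ crossed pairs. For $k\ge4$ take $\mathcal M_{q,m}$ with $q=\lfloor\sqrt N\rfloor$ and $m=\lfloor(N/q-7)/(c+1)\rfloor$. It has

$$\tfrac12(1-1/q)(cqm)^2=\delta_kN^2/2-O(N^{3/2})$$

crossed pairs. In both cases add isolated nodes to reach $N$.

By Lemma 2, all crossed pairs in these graphs are D-sep links and survive the search. Every other nonadjacent pair is deleted by the end of level two, since no node has more than two parents. So all recorded sets have at most two nodes. By Lemma 2, no subset of such a set separates a crossed pair, and RFCI keeps them all. □

**Theorem 2.** *(the number of tests)*

*Proof.* Suppose $Y$ has $a$ ancestors and is crossed with $d$ nodes. The set $An(Y)$ is connected, so at most $ka-2(a-1)=ca+2$ edges leave it. Each of the $d$ nodes lies outside it and is the end of such an edge. Hence $d\le ca+2$ and $d\le N-a$, which give $d\le(cN+2)/(c+1)$.

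Levels up to $k$ take $O(N^{k+2})$ tests. After them every node has at most $cN/(c+1)+k+1$ neighbours in $\mathcal G$. So the remaining levels take $O(N^22^{cN/(c+1)})$ tests.

Conversely, take $\mathcal M_{q,m}$ with $q,m$ as above, which is possible for all $k\ge3$. Each $X$-node keeps $(q-1)cm=cN/(c+1)-O(\sqrt N)$ false neighbours. The edge to its parent is never deleted, so it is tested given every subset of them. □

**Theorem 3.** *(pairs that only large tests can decide)*

*Proof.* Let $s=k-3$ and take a router of size $q$. For each group $i\le q$ and each depth $d\le q$, create a *block* as follows. It consists of a bi-directed path through $m$ *carriers* and $tq(q-1)$ *ports*, together with *targets* $X_{i,d,1},\dots,X_{i,d,sm}$. Each target is the spouse of one carrier of its block, and each carrier has $s$ targets. Add the following nodes and directed edges.

- For any two blocks in different groups, add $t$ parentless *bridges*. Each is a parent of one port in either block, and every port is used once.
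- For each group $i$, add a shortest possible directed chain of *collectors* leading into $I_i$. Each carrier and port of the group is a parent of one collector, and each collector has at most $k-2$ such parents.
- For each group $i$, add a chain $O_i\to L_{i,1}\to\dots\to L_{i,sm}$. For each $a\le sm$, add a chain $L_{i,a}\to X_{i,1,a}\to\dots\to X_{i,q,a}$.

Call this graph $\mathcal M$. Carriers and collectors have degree at most $k$, ports at most four, and all other nodes at most three. The carriers and ports of group $i$ are ancestors of exactly those targets that lie outside group $i$. The proper descendants of a target are deeper targets of its own group.

Let $X,Y$ be targets in different groups, and let $\mathcal M'$ be $\mathcal M$ with $X\leftrightarrow Y$ added. Both graphs are ancestral, have degree at most $k$, and have the same ancestor relation.

*Maximality.* By Lemma 1(3), the nonadjacent ends $A,B$ of an inducing path are crossed and joined by bi-directed edges. No carrier or port has a proper ancestor with a spouse, so $A$ and $B$ are targets. In $\mathcal M$ they would lie in the same block, and such targets are not crossed.

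In $\mathcal M'$ the path must therefore use the new edge. Say $A$ lies in the block of $X$ and $B$ in that of $Y$. Then $X,Y\in An(\{A,B\})$. No proper descendant of $X$ or $Y$ lies in either block, so $A=X$ and $B=Y$, which are adjacent. Hence both graphs are MAGs.

*Agreement.* Let $|\mathbf Z|<t$. Every path that $m$-connects in $\mathcal M$ also does so in $\mathcal M'$. Conversely, suppose a path through $X\leftrightarrow Y$ $m$-connects some $A,B$ given $\mathbf Z$ in $\mathcal M'$. By (F1), $X,Y\in An(\{A,B\}\cup\mathbf Z)$. Some bridge $W$ between the two blocks lies outside $\mathbf Z$. Replace the new edge by

$$X\leftrightarrow\dots\leftrightarrow P\leftarrow W\to P'\leftrightarrow\dots\leftrightarrow Y,$$

where $P,P'$ are the ports of $W$. The marks at $X$ and $Y$ are unchanged. The only new noncollider is $W$, and every new collider is an ancestor of $X$ or $Y$. The result is an open walk in $\mathcal M$.

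*Counting.* The number of nodes is

$$q^2m\left(k-2+\frac1{k-2}+\frac sq\right)+O(tq^4),$$

and the number of pairs $\{X,Y\}$ is $\frac12(1-1/q)(sq^2m)^2$. Choose first $q$ large and then $\gamma$ small. Put $t=\lceil\gamma N\rceil$, take $m$ as large as $N$ allows, and add isolated nodes. For large $N$ the fraction of these pairs is within $\varepsilon$ of $s^2/\bigl(k-2+\frac1{k-2}\bigr)^2=\rho_k$. □

**Lemma 7.** *(degree three)*

*Proof.* Such a pair $X,Y$ is crossed by Lemma 1(2). So $X$ has a parent, no undirected edge, and no child in $\mathbf A=Ant(\{X,Y\})$. Let $\mathbf D$ consist of the nodes other than $X$ that are joined to $X$ by a collider path inside $\mathbf A$. By (F3) and (F2), $\mathbf D$ omits $Y$ and separates $X$ from $Y$. Hence $|\mathbf D|\ge\ell+1$.

Each collider on such a path has a child, so at degree three the path can be continued in at most one way. The edge from a parent of $X$ contributes one node to $\mathbf D$, and $X$ has at most two other edges. So some collider path has $j\ge\ell/2$ nodes after $X$. The first $j-2$ of them have two spouses and one child; call such nodes *thin*.

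Under bi-directed edges the thin nodes form paths and cycles, each with at most two outside spouses. The node $X$ is not thin, and it is an outside spouse of a component with at least $\ell/2-2$ nodes. There are at most $4N/(\ell-4)$ such nodes $X$, which gives the bound. □

**Theorem 4.** *(false edges are bi-directed)*

*Proof.* Fix $X$. Call a spouse $U$ of $X$ *witnessed* if $\mathcal M$ has a collider path $\langle W,Q_1,\dots,Q_j,U,X\rangle$, with $j\ge0$, such that all $Q_i$ are parents of $X$ and the search has deleted the edge between $X$ and $W$. This is the discriminating-path configuration used by Claassen et al. (2014).

We show by induction along a topological order that every false neighbour $Y$ of $X$ is a proper descendant of a witnessed spouse. The pair $X,Y$ is crossed, so $X\not\prec Y$. The search has tested it given $\mathbf Z_0=Adj_{\mathcal M}(X)\cap Ant(\{X,Y\})$, so some path $m$-connects it given $\mathbf Z_0$. By (F1), this path lies in $Ant(\{X,Y\})$.

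Let $W$ be its first node after $X$ that is not adjacent to $X$ in $\mathcal M$. The nodes between $X$ and $W$ lie in $\mathbf Z_0$, so they are colliders. By maximality $W\ne Y$. Each of these nodes is a parent or spouse of $X$, and the first is a spouse. Let $U$ be the last spouse among them. Then $U\prec Y$.

If the edge between $X$ and $W$ was deleted, $U$ is witnessed. Otherwise $W$ is a false neighbour of $X$, and so is crossed with $X$. It then has an arrowhead and is not an ancestor of $X$, so $W\prec Y$. The induction hypothesis for $W$ now gives the claim for $Y$.

Finally, let $U\prec Y$ be witnessed, and let $\mathbf Z$ be the set recorded for $X$ and $W$. The paths $\langle W,Q_1,\dots,Q_i,X\rangle$ show successively that all $Q_i$ lie in $\mathbf Z$. The witnessing path is not open, so $U\notin An(\{X,W\}\cup\mathbf Z)$. Hence $Y\notin\{X,W\}\cup\mathbf Z$, and conditioning on $Y$ as well opens the path. This puts an arrowhead at $Y$ on its edge to $X$. By symmetry there is also one at $X$. □

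## References

Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. (2021). Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*.

Claassen, T., Mooij, J. M., and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*.

Claassen, T., Mooij, J. M., and Heskes, T. (2014). Proof supplement: Learning sparse causal models is not NP-hard. arXiv:1411.1557.

Colombo, D., Maathuis, M. H., Kalisch, M., and Richardson, T. S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40(1).

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.

Richardson, T., and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30(4).

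Spirtes, P. (2001). An anytime algorithm for causal inference. *AISTATS*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Wienöbst, M., and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.
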